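# Noisy Observations, the Lovász Local Lemma and the Limits of Inference in Cause Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cause network consists of uniform hidden bits and tests. Each test is an OR or an AND of between $k$ and $2k$ literals, and each bit lies in at most $d$ tests. Moitra suggested that his approach to inference under local lemma conditions might extend to noisy tests. We determine how far such an extension can go for worst-case observations.

Suppose each result is flipped with a fixed probability $\eta\in(0,1/2)$, and each bit lies in at most $r$ tests that report their rare value. For every large constant $k$, and assuming $NP\neq RP$, the degree threshold for approximate counting, marginal estimation and posterior sampling is
$$\min\Big\{2^{k/2},\ 2^k\Big(\frac{\eta}{1-\eta}\Big)^r\Big\}$$
up to a factor polynomial in $k$, where a value below $1$ is read as $1$. For unrestricted observations, inference becomes hard at a degree *linear* in $k$, even if no two tests share more than one bit, and we find the exact leading constant. We show that these lower bounds are tight by analyzing an annealed Gibbs sampler with an adaptive form of the switching lemma.

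## 1 Introduction

### 1.1 Background

Consider a CNF formula with clauses of width between $k$ and $2k$, in which each variable occurs at most $d$ times. Moitra [Moi16] showed that its solutions can be approximately counted and sampled up to $d\approx 2^{k/60}$. Bezáková et al. [BGGGS19] proved hardness once $d\ge 5\cdot 2^{k/2}$. Hermon, Sly and Zhang [HSZ19] matched this order for monotone formulas, and Wang and Yin [WY24] reached roughly $2^{k/4.82}$ in general.

The exponent was recently settled by Liu, Wang, Yin, Zhang and Zhou [LWYZZ26]. They count and sample whenever $4ep(D+1)^2\le 1$, where $p$ bounds the violation probabilities and $D$ is the dependency degree. Achlioptas [Ach26] and Jain, Mizgerd and Pham [JMP26] gave concurrent samplers and asymmetric versions.

Moitra's application was inference in *cause networks*. There are $n$ independent uniform hidden bits and $m$ tests, each an OR or an AND of between $k$ and $2k$ literals on distinct variables. We see the results and want the posterior on the hidden bits. Say that a test *fires* when it takes its rare value, which is false for an OR and true for an AND. A test that does not fire imposes a clause, so the posterior is described by a CNF formula. Moitra suggested that his techniques might eventually handle noisy results as well.

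**Question 1.1.** If each result is flipped independently with probability $\eta$, how large can $d$ be before inference becomes intractable?

Call a test an *alarm* if it is reported to have fired, and *quiet* otherwise. Put $\Lambda=(1-\eta)/\eta$. The posterior divides the weight of an assignment by $\Lambda$ for each quiet test that it fires, and multiplies it by $\Lambda$ for each alarm that it fires.

Quiet tests are softened clauses and fit the results above. Alarms do not: written as a constraint with a private coin, an alarm is violated with probability close to $1-1/\Lambda$.

Define the *load* of an observation to be the largest number of alarms containing one variable. At load $r$, an event of prior probability $2^{-k}$ can acquire weight $2^{-k}\Lambda^r$. This suggests a guess.

**Question 1.2.** Is the threshold given by $pd^2\approx 1$, with $p=2^{-k}\Lambda^r$?

### 1.2 Our Results

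We answer the first question up to factors polynomial in $k$, and the second in the negative. Throughout, $k,d,r$ and the rational number $\eta\in(0,1/2)$ are constants, and both the network and the observation are worst-case. *Inference* refers to approximating the likelihood, estimating marginals and sampling from the posterior. *Tractable* means that all three take randomized polynomial time. *Hard* means that none does unless $NP=RP$. Section 2 gives the precise definitions.

**Theorem 1.3.** *Fix $\eta$, let $k$ be sufficiently large in terms of $\eta$, and let $r\ge0$. Put*
$$d^*=\min\{2^{k/2},\ 2^k\Lambda^{-r}\}.$$
*Inference from observations of load at most $r$ is hard if $d\ge k^2\max\{1,d^*\}$, and tractable if $d\le d^*/k^8$.*

So alarms leave the exponent unchanged until $\Lambda^r=2^{k/2}$. At that point the true threshold exceeds the guess of Question 1.2 by a factor of about $2^{k/4}$. Beyond it a second obstruction takes over, and the threshold collapses when $\Lambda^r=2^k$. More precise statements appear as Theorems 3.1 and 7.1.

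The lower bounds use groups of alarms as switches that shorten quiet tests. They also use the blocks of [BGGGS19] and the classical idea of blowing up an optimization problem [JVV86].

Most of our work goes into showing that no better construction exists. We start from the 2-tree expansion of [LWYZZ26], whose trees go back to Alon [Alo91]. To separate a fired test from the rest of the network, that expansion deletes the roughly $d^2$ tests within distance two. With alarms present, each of those may fire with probability $2^{-k}\Lambda^r$, and this leads to the guess above.

We therefore separate only partially, and leave behind a CNF formula through which the two parts still interact. It may have on the order of $d$ variables, but its width is at most $2k$. A switching lemma shows that the cost of the interaction is governed by the width.

To obtain a sampler from the expansion we follow the outline in [JMP26, Section 1.2.2]: insert one constraint at a time, and control the change in distribution by a Dirichlet form. Related analyses of annealing appear in [HMRW25, GŠZ26].

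### 1.3 Further Applications

Call a network *linear* if any two tests share at most one variable. For monotone CNF formulas, linearity allows sampling up to degree of order $2^k/k^2$ [HSZ19]. With unrestricted noisy observations it gives almost no help.

**Corollary 1.4.** *Fix $\eta$ and let $k$ be sufficiently large. Inference from arbitrary observations is tractable if $d\le (k-9\log k)/\log\Lambda$. It is hard, even on linear networks, if $d\ge (k+\log k)/\log\Lambda+C$, where $C$ depends only on $\eta$.*

Moitra calls an observation *regular* if each test is adjacent to at most $15k/16$ ORs reported false and at most $15k/16$ ANDs reported true. Under this condition an exponentially large degree is possible exactly when the noise is high enough.

**Corollary 1.5.** *Fix $\eta$ and let $k$ be sufficiently large. Put $\eta^*=1/(1+2^{8/15})\approx0.409$ and $\alpha=\min\{\frac12,\,1-\frac{15}{8}\log\Lambda\}$. If $\eta\le\eta^*$, inference from regular observations is hard for some $d=O(k)$. If $\eta>\eta^*$, it is tractable for $d\le 2^{\alpha k}/k^9$ and hard for $d\ge k^2\,2^{\alpha k}$.*

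Regularity alone is also insufficient without noise. Take a 3-CNF formula with at most four occurrences per variable, for which satisfiability is NP-complete [Tov84]. Pad each clause with $k$ private variables. Report the padded clause true and the OR of its padding false. This observation is regular and has $d\le4$. If the formula is satisfiable, any posterior sample satisfies it.

Thus Corollary 1.6 in the arXiv version of [Moi16] needs, as a hypothesis, the property used in its proof: every remaining clause keeps most of its variables unset. The counting and sampling theorems of that paper are unaffected.

## 2 Preliminaries

We write assignments as $x\in\{\pm1\}^n$, with $+1$ for true. The symbol $\mathbf E$ denotes the uniform average, and $\mathbf E_V$ averages only over the variables in $V$. Put $\partial_iF=\mathbf E_{\{i\}}[x_iF]$, so that $F=\mathbf E_{\{i\}}F+x_i\partial_iF$. We use $\log$ for the base-2 logarithm, and $A=B\pm\epsilon$ for $|A-B|\le\epsilon$.

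Let $K=2k$. A *$K$-CNF* is the $0/1$ indicator of a CNF formula of width at most $K$, constants included. Two tests *meet* if they share a variable, so every test meets itself.

Let $\mathcal C$ be the set of tests and let $u_c$ indicate that $c$ fires. Define
$$f_c=1+\beta_cu_c,\qquad W=\prod_{c\in\mathcal C}f_c,\qquad Z=\mathbf E\,W,$$
where $\beta_c=\Lambda-1$ for an alarm and $\beta_c=1/\Lambda-1$ for a quiet test. The posterior $\mu$ is proportional to $W$. The likelihood of an observation with $a$ alarms is $\eta^a(1-\eta)^{m-a}Z$.

**Definition 2.1.** Inference is *tractable* on a class of instances if randomized algorithms can, in time polynomial in $n$ and $1/\epsilon$, approximate $Z$ within a factor $1\pm\epsilon$, estimate any single-variable marginal of $\mu$ within $\pm\epsilon$, and sample from $\mu$ within total variation distance $\epsilon$. The polynomial may depend on $k,d,\eta$.

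Inference is *hard* if there is a constant $\epsilon>0$ such that, unless $NP=RP$, none of the following takes randomized polynomial time: approximating $Z$ within a factor $e^{\epsilon m}$, estimating marginals within $\pm\epsilon$, or sampling within distance $\epsilon$.

We rely on two known results.

**Theorem 2.2** [Fin92]. *Let $F_1,F_2,\dots$ be finitely many nonnegative functions of independent random variables, with each variable read by at most $r\ge1$ of them. Then $\mathbb E\prod_aF_a\le\prod_a(\mathbb E F_a^r)^{1/r}$.*

**Theorem 2.3** [CC06]. *For some $\epsilon_0>0$, it is NP-hard to approximate the vertex cover number $\mathrm{vc}(G)$ of a cubic graph $G$ within a factor $1+\epsilon_0$.*

## 3 Three Families of Hard Networks

**Theorem 3.1.** *For every $\eta$ there is a $C$ such that, for each $k\ge C$, inference is hard in each of the following settings.*

1. *There are no alarms, and $d\ge C\,2^{k/2}$.*
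2. *No test meets more than $r$ alarms, where $1\le r\le2^{k-1}$, and $d\ge Cr\max\{1,2^k\Lambda^{-r}\}$.*
3. *The network is linear, the observation is arbitrary, and $d\ge(k+\log k)/\log\Lambda+C$.*

The first part is a soft version of the bound in [BGGGS19]. The other two are caused by alarms.

### 3.1 Clouds

All three constructions simulate one model. Replace each vertex $v$ of a cubic graph $G$ by a cloud of $N$ *sites*. Turn each site on independently with probability $\pi$, and let $a_v$ count the sites of $v$ that are on. Define
$$Y(G)=\mathbb E\prod_{uv\in E(G)}\theta^{a_ua_v}.$$
We write $|G|$ for the number of vertices.

**Lemma 3.2.** *For each $\theta_0\in(0,1)$ there is an integer $M$ with the following property. For all fixed $\pi\in(0,1/2]$ and $\theta\in(0,\theta_0]$, with $N=\lceil M/\pi\rceil$, approximating $Y(G)$ within a factor $e^{|G|}$ is NP-hard.*

*Proof.* Let $L=-N\ln(1-\pi)\ge N\pi\ge M$. Turning off every cloud in a minimum vertex cover shows that $Y(G)\ge e^{-L\,\mathrm{vc}(G)}$.

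For the upper bound, put $s=\lceil\sqrt{L/\ln(1/\theta_0)}\rceil$ and $B=\{v:a_v\ge s\}$. We have
$$\Pr[v\notin B]\le e^{-L}\sum_{j<s}(2N\pi)^j\le(2L)^se^{-L}.$$
Each edge inside $B$ contributes a factor of at most $e^{-L}$. The number of vertices outside $B$ plus the number of edges inside $B$ is at least $\mathrm{vc}(G)$. Summing over $B$ gives
$$Y(G)\le\big(2(2L)^s\big)^{|G|}e^{-L\,\mathrm{vc}(G)}.$$
The approximation therefore determines $\mathrm{vc}(G)$ up to an additive $O(|G|\ln L/\sqrt L)$, with a constant depending only on $\theta_0$. Since $\mathrm{vc}(G)\ge|G|/2$, Theorem 2.3 applies when $M$ is large. ∎

### 3.2 Switches

A *switch* is a network of alarms with $k$ distinguished variables. Its *strength* $\rho$ is the posterior probability that all of them are true.

To *attach* a switch to two variables $x,x'$, take a fresh copy of it and add a quiet AND of $x$, $x'$ and the distinguished variables. Averaging over the copy multiplies the weight by a known constant. When $x$ and $x'$ are both true there is a further factor
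$$1-\rho\,(1-1/\Lambda).\tag{1}$$

**Lemma 3.3.** *For $1\le r\le2^{k-1}$ there is a switch with $r$ distinct alarms, of widths between $k$ and $2k-1$, such that $1/\rho\le1+2r\,2^k\Lambda^{-r}$.*

*Proof.* Add $\lceil\log r\rceil$ extra variables. Each alarm is the AND of the distinguished variables and a different subset of the extra ones. The all-true assignment contributes at least $2^{-k}\Lambda^r/(2r)$ to $Z$. The assignments in which some distinguished variable is false contribute at most $1$ in total. ∎

These alarms nearly coincide. The next lemma shows that alarms which barely overlap have the same effect collectively, at almost the same value of $r$.

**Lemma 3.4.** *If $k\ge2$ and $\Lambda^r\ge6k2^k$, there is a linear switch of width $k$, degree $r$ and strength at least $1/2$, in which no alarm contains two distinguished variables.*

*Proof.* Place a variable at each of the $\nu=k^r$ points of the grid $[k]^r$, and an AND alarm on each of its $r\nu/k$ axis-parallel lines. Let $F(x)$ count the false variables, and put $z=1+2/k$. Apply Theorem 2.2 with each variable false with probability $z/(1+z)$. This gives
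$$\sum_xz^{F(x)}W(x)\le\big((1+z)^k+\Lambda^r\big)^{\nu/k}.$$
The all-true assignment has weight $\Lambda^{r\nu/k}$, and $(1+z)^k\le e2^k$. Hence
$$\mathbb E_\mu z^F\le\Big(1+\frac1{2k}\Big)^{\nu/k}\le e^{\nu/(2k^2)}.$$
Since $\ln z\ge1/k$, Jensen's inequality gives $\mathbb E_\mu F\le\nu/(2k)$. So some variable is false with probability at most $1/(2k)$. Take $k$ disjoint grids and distinguish this variable in each. ∎

### 3.3 The Reductions

*Proof of Theorem 3.1.* Take $M$ from Lemma 3.2 with $\theta_0=(1+1/\Lambda)/2$. Call two sites *adjacent* if their clouds are adjacent in $G$.

For part 1, a site is a block of $\lceil k/2\rceil$ variables, and it is on when they are all true. Put a quiet AND on each pair of adjacent sites. Then $\pi=2^{-\lceil k/2\rceil}$, $\theta=1/\Lambda$, and the degree is $3M2^{\lceil k/2\rceil}$.

For part 2, a site is a single variable, so $\pi=1/2$. Attach $\lceil1/\rho\rceil$ copies of the switch of Lemma 3.3 to each adjacent pair. By (1), $\theta\le e^{-(1-1/\Lambda)}\le\theta_0$. The degree is at most $\max\{r+1,6M\lceil1/\rho\rceil\}$. Each test meets the alarms of only one switch.

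For part 3, sites are again single variables. Attach one copy of the switch of Lemma 3.4 to each adjacent pair, with $r=\lceil\log(6k2^k)/\log\Lambda\rceil$. Then $\theta\le\theta_0$, the network is linear, and the degree is at most $\max\{r+1,6M\}$.

In each case $m=O(|G|)$ and $Z$ is a known multiple of $Y(G)$. So approximating $Z$ within $e^{\epsilon m}$ is NP-hard for small $\epsilon$.

For marginals, let $Z_j$ be the partition function of the first $j$ tests. Keep only those tests, and add a new variable to the $j$th, which must be true for that test to fire. The widths stay at most $2k$, and the instance stays in its class. The posterior odds of the new variable are $Z_j/Z_{j-1}\in[1/\Lambda,\Lambda]$. Marginals within $\pm\epsilon$ therefore give $Z$ within $e^{O(\epsilon m)}$.

Finally, a sampler estimates marginals, and $NP\subseteq BPP$ implies $NP=RP$. ∎

## 4 An Adaptive Switching Lemma

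We now turn to showing that these constructions are nearly optimal. Håstad's switching lemma [Hås86] implies that the level-$\ell$ Fourier coefficients of a $K$-CNF have absolute sum $O(K)^\ell$ [Man95]. We need to let the formula depend on the coefficient.

The proof uses Razborov's encoding [Raz95], which Lecomte and Tan [LT21] applied directly to Fourier coefficients. Treating several formulas in succession is reminiscent of [IMP12, Hås14].

**Lemma 4.1.** *Let $y\in\{\pm1\}^N$ be uniform. For each sequence $0=s_0<s_1<\dots<s_j\le N$ with $0\le j\le\ell$, let $g_{s_1\dots s_j}$ be a $K$-CNF involving only positions greater than $s_j$. For $S=\{s_1<\dots<s_\ell\}$, put $F_S=\prod_{j=0}^\ell g_{s_1\dots s_j}$. Then*
$$\sum_{|S|=\ell}\big|\mathbf E[y_{s_1}\cdots y_{s_\ell}F_S]\big|\le(8K)^\ell.$$

*Proof.* Call a partial assignment $\tau$ *live* for $S$ if $F_S|_\tau$ has a nonzero Fourier coefficient on the set of all unset positions. Consider pairs $(S,\rho)$ in which $\rho$ is live for $S$ and sets exactly the positions outside $S$. The sum is at most $2^{\ell-N}$ times the number of these pairs. So it suffices to encode each pair by a string $y^*\in\{\pm1\}^N$ and $\ell$ symbols from an alphabet of size $4K$.

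*Encoding.* List the clauses of $F_S$ factor by factor, in order of $j$. Start with $\tau=\rho$, and let $y^*$ agree with $\rho$ outside $S$. While some position is unset, $F_S|_\tau$ is nonconstant. Take the first clause not satisfied by $\tau$, and let $P\ne\emptyset$ be its unset positions.

Give $y^*$ the values on $P$ that falsify the clause. Extend $\tau$ to $P$ so that it stays live. This is possible because the top coefficient is a signed average of the top coefficients of the restrictions. For each position in $P$, record its index in the clause, its value in $\tau$, and whether it is the last position in $P$.

*Decoding.* The decoder maintains the string $y'$ obtained from $y^*$ by giving the positions recovered so far their values in $\tau$. This string extends the encoder's current $\tau$ and falsifies the encoder's next clause. So that clause is the first one in the list falsified by $y'$. Once it is found, the recorded symbols give $P$ and its values.

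The decoder does not know the list in advance. Suppose it has identified $s_1,\dots,s_j$, and so knows the first $j+1$ factors. If $y'$ falsifies one of their clauses, it proceeds as above.

Otherwise the encoder's next clause lies in a later factor. Then $j<\ell$, and $\tau$ satisfies all the clauses of the first $j+1$ factors. The later factors do not involve position $s_{j+1}$. Since $\tau$ is live, $s_{j+1}$ must already be set. It is therefore the smallest recovered position above $s_j$, and the decoder learns the next factor. Continuing until $\ell$ positions are recovered determines $S$ and $\rho$. ∎

## 5 Peeling Off Tests

In this section and the next we assume load at most $r$ and
$$2^{10}K^2(1+Kr)\,d\,\big(d+2Kr^2\Lambda^r\big)\le2^k.\tag{$\star$}$$
Put $q=2^{-k}\Lambda^r$ and $\omega=2^{-10}$.

### 5.1 Cores and Weights

The *core* $V_t$ of a quiet test $t$ is its set of variables. The core of an alarm $t$ is the union of the variable sets of the alarms that meet $t$. The *reach* $U_t$ is the union of the variable sets of all tests that meet $V_t$.

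Tests $t,t'$ are *linked* if some test meets both cores, or equivalently if $V_t\cap U_{t'}\ne\emptyset$. Let $N(t)$ be the set of tests linked to $t$, which includes $t$. For a set $J$ of tests, define $V_J$, $U_J$ and $N(J)$ by taking unions. Connectivity always refers to links. For a variable $i$, put $T_i=\{t:i\in U_t\}$.

Give a quiet test weight $w_t=2^{-k}$ and an alarm weight $w_t=2q$. Write $w(T)=\sum_{t\in T}w_t$ and $w^J=\prod_{t\in J}w_t$.

A variable lies in the cores of at most $d$ quiet tests and $Kr^2$ alarms. Hence $w(T_i)\le Kd(d+2Kr^2\Lambda^r)2^{-k}$. Also $|V_t|\le K(1+Kr)$ and $N(t)=\bigcup_{i\in V_t}T_i$. So $(\star)$ gives
$$w(T_i)\le\omega/K,\qquad w(N(t))\le\omega.\tag{2}$$

The next lemma explains the weight of an alarm.

**Lemma 5.1.** *If $I$ is a set of pairwise disjoint alarms, then*
$$\mathbf E\Big[\prod_{t\in I}u_t\prod_{\text{alarms }a\text{ meeting }I}f_a\Big]\le(2q)^{|I|}.$$

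*Proof.* We may assume $I\neq\emptyset$, so $r\ge1$, and $(\star)$ gives $q\le1/(2k)$. Condition on all of $I$ firing. This fixes $\nu\ge k|I|$ variables and has probability $2^{-\nu}$.

If an alarm $a$ contains $j_a\le k$ fixed variables, the conditional mean of $f_a^r$ is at most $1+(\Lambda^r-1)2^{j_a-k}$. This expression is log-convex in $j_a$. It is at most $1+q$ at $0$ and equals $\Lambda^r$ at $k$. So the conditional mean is at most $(1+q)\Lambda^{rj_a/k}$, and this bound also holds when $j_a>k$.

At most $r\nu$ alarms meet $I$, and $\sum_aj_a\le r\nu$. By Theorem 2.2, the expectation in the lemma is at most
$$2^{-\nu}(1+q)^\nu\Lambda^{r\nu/k}=\big((1+q)^kq\big)^{\nu/k}\le(2q)^{|I|}.\qquad∎$$

### 5.2 A Partial Factorization

Expand $W=\sum_{S\subseteq\mathcal C}\chi_S$, where $\chi_S=\prod_{c\in S}\beta_cu_c$. Call $c\in S$ *primary* if it is an alarm, or if it is quiet and meets no alarm of $S$. Let $\mathrm{pr}(S)$ be the set of primary members. For $R\subseteq\mathcal C$ define
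$$\Psi_R=\sum_{S:\ \mathrm{pr}(S)\subseteq R}\chi_S=\sum_{\text{sets of alarms }A\subseteq R}\chi_A\prod_{\substack{c\text{ quiet}\\ c\in R\text{ or }c\text{ meets }A}}f_c.\tag{3}$$
A quiet test outside $R$ is still enforced next to the alarms of $A$. This is why removing it from $R$ will cost $2^{-k}$ rather than $q$.

From (3), $\Psi_{\mathcal C}=W$, the function $\Psi_R$ depends only on $U_R$, and
$$\Lambda^{-|\mathcal C\setminus R|}\,W\le\Psi_R\le\Lambda^{|\mathcal C\setminus R|}\,W.\tag{4}$$

**Definition 5.2.** A *$J$-piece* is a function $\xi$ of the variables in $U_J$ with two properties. First, $\mathbf E_{V_J}|\xi|\le w^J$ pointwise. Second, $\mathbf E_{V_J}\xi=\sum_ga_g\,g$, where the $g$ are $K$-CNFs on $U_J$ and $\sum_g|a_g|\le w^J$.

Restrictions of $K$-CNFs are $K$-CNFs. So if $\xi$ is a $J$-piece and $i\notin V_J$, then $\partial_i\xi$ is a $J$-piece.

**Lemma 5.3.** *For $T\subseteq R$ there are $J$-pieces $\psi_J$ such that*
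$$\Psi_R=\Psi_{R\setminus T}+\sum_J\psi_J\,\Psi_{R_J},\qquad R_J=R\setminus(T\cup N(J)).$$
*The sum is over nonempty $J\subseteq R$ in which every connected component contains a member of $T$.*

*Proof.* We adapt the exploration of [LWYZZ26]. Fix an order on the tests. Let $D(J)$ consist of the alarms that meet an alarm of $J$ and the quiet tests that meet $V_J$. Then $J\subseteq D(J)\subseteq N(J)$, and:

- (a) a quiet test that meets an alarm of $D(J)$ lies in $D(J)$;
- (b) a test that meets a member of $D(J)$ lies in $N(J)$.

Given $S$ with $\mathrm{pr}(S)\subseteq R$, start with $J=X=\emptyset$. While $(T\cup N(J))\setminus(D(J)\cup X)$ is nonempty, take its first member. Add it to $J$ if it is in $\mathrm{pr}(S)$, and to $X$ otherwise.

At the end $D(J)\cup X=T\cup N(J)$, and each component of $J$ contains a member of $T$. Let $I$ be the alarms of $J$ and $Q$ its quiet tests. The members of $I$ are pairwise disjoint, and so are those of $Q$.

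The output $J$ determines the whole run, and hence $X$. For a possible output $J$, the sets producing it are exactly those with $J\subseteq\mathrm{pr}(S)\subseteq R\setminus X$. The output $\emptyset$ thus contributes $\Psi_{R\setminus T}$. We set $\psi_J=0$ when $J$ is not a possible output.

Fix a nonempty output $J$, and split $S$ into $S_1=S\cap D(J)$ and $S_2=S\setminus D(J)$. We claim that this is a bijection onto the pairs with
$$S_1\subseteq D(J),\qquad J\subseteq\mathrm{pr}(S_1)\subseteq R\setminus X,\qquad\mathrm{pr}(S_2)\subseteq R_J.$$
If $S$ produces $J$, the alarms of $S_2$ avoid $D(J)\cup X$, so they lie outside $N(J)$. By (a) and (b), no quiet test in one part meets an alarm in the other. Hence $\mathrm{pr}(S)=\mathrm{pr}(S_1)\cup\mathrm{pr}(S_2)$, and the conditions follow.

Conversely, suppose they hold. Each member of $S_2$ either lies outside $N(J)$ or meets an alarm outside $N(J)$. By (b), $S_2$ avoids $D(J)$. The same identity for $\mathrm{pr}(S_1\cup S_2)$ holds, so $S_1\cup S_2$ produces $J$.

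The contribution of $J$ is therefore $\psi_J\Psi_{R_J}$ with $\psi_J=\sum_{S_1}\chi_{S_1}$. Group this sum by the set $A$ of alarms in $S_1$. We have $I\subseteq A\subseteq D(J)$, and no member of $A$ meets $Q$. Given $A$, each quiet test of $D(J)\setminus J$ is either forbidden or free to be included. So
$$\psi_J=\sum_A\chi_A\,\chi_Q\prod_{c\text{ free given }A}f_c.$$
The factor $\chi_A\chi_Q$ depends only on $V_J$. For quiet $c$, the function $f_c$ is a convex combination of $1$ and the clause $1-u_c$. So the last product is a convex combination of $K$-CNFs on $U_J$. Both properties of a $J$-piece now follow from
$$\sum_A\mathbf E|\chi_A\chi_Q|\le2^{-k|Q|}\sum_A\mathbf E\chi_A\le2^{-k|Q|}(2q)^{|I|}=w^J.$$
The second inequality uses $\beta_tu_t\le u_tf_t$ for $t\in I$ and Lemma 5.1. ∎

### 5.3 How Quickly Does the Expansion Decay?

For a partial assignment $\sigma$, put $Z_R(\sigma)=\mathbf E[\mathbf 1_\sigma\Psi_R]$, which is positive by (4). We write $Z_R$ when $\sigma$ is empty. The following induction is of the kind familiar from the local lemma and from [KP86].

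**Lemma 5.4.** *Suppose $T\subseteq R$, $w(T)\le\omega$, and $\sigma$ sets no variable of $V_R$. With $J$ ranging as in Lemma 5.3,*
$$\sum_J4^{|J|}w^JZ_{R_J}(\sigma)\le64\,w(T)\,Z_R(\sigma).$$

*Proof.* First, the sum of $8^{|J|}w^J$ over connected sets $J\ni t$ is at most $16w_t$. To see this, induct on an upper bound for $|J|$. Deleting $t$ leaves components that contain distinct members of $N(t)$. So the sum is at most
$$8w_t\prod_{t'\in N(t)}(1+16w_{t'})\le8w_te^{16\omega}\le16w_t.$$
Over the sets in the lemma it follows that
$$\sum_J8^{|J|}w^J\le e^{16w(T)}-1\le32\,w(T).\tag{5}$$

Next we show by induction on $|R|$ that $Z_{R-t}(\sigma)\le e^{32w_t}Z_R(\sigma)$ for $t\in R$. Apply Lemma 5.3 with $T=\{t\}$. Neither $\mathbf 1_\sigma$ nor $\Psi_{R_J}$ depends on $V_J$, so
$$|Z_R(\sigma)-Z_{R-t}(\sigma)|\le\sum_Jw^JZ_{R_J}(\sigma)\le\sum_Jw^Je^{32\omega|J|}Z_{R-t}(\sigma)\le16w_tZ_{R-t}(\sigma).$$
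Since $1-16w_t\ge e^{-32w_t}$, the induction is complete.

For general $T$, this ratio bound and (2) give $Z_{R_J}(\sigma)\le2^{|J|+1}Z_R(\sigma)$. Combine this with (5). ∎

## 6 Adding One Observation

For $\varphi:\{\pm1\}^n\to[-1,1]$, put
$$\langle\varphi\rangle_R=\frac{\mathbf E[\varphi\Psi_R]}{Z_R},\qquad\delta=\sum_i\mathbb E_\mu|\partial_i\varphi|.$$
Our goal is to show that a function which barely changes under single flips barely notices one test.

**Theorem 6.1.** *Under $(\star)$ there are $C,\gamma>0$, depending only on $k,d,r,\eta$, such that for every such $\varphi$ and every $t\in\mathcal C$,*
$$|\langle\varphi\rangle_{\mathcal C}-\langle\varphi\rangle_{\mathcal C-t}|\le Cn\,\delta^\gamma.$$

Choose an integer $b$, depending only on the parameters, with $b\ge|U_t|$ and $b\ge|T_i|+|N(t)|$ for all $i$ and $t$. We will use Lemma 5.3 only with $T=\{t\}$ or $T=T_i\cap R$. In both cases
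$$|R\setminus R_J|\le b|J|,\qquad w(R\setminus R_J)\le2\omega|J|.\tag{6}$$
Fix an integer $L\ge1$, to be chosen at the end.

### 6.1 One Step of the Expansion

**Lemma 6.2.** *There is a constant $\kappa>0$, independent of $L$, with the following property. Suppose $|\mathcal C\setminus R|\le2bL$, and let $\bar\varphi$ differ from $\varphi$ by a constant.*

*(i) For $t\in R$, with $T=\{t\}$,*
$$\mathbf E[\bar\varphi\Psi_R]=\mathbf E[\bar\varphi\Psi_{R-t}]+\sum_{J,g}a_{J,g}\,\mathbf E[g\bar\varphi\Psi_{R_J}]\pm2^{L+2}\delta^\kappa Z_R.$$

*(ii) For $i\notin V_R$, with $T=T_i\cap R$, and for any $G$ with $|G|\le1$ that does not depend on $V_R\cup\{i\}$,*
$$\mathbf E[G\,\partial_i(\bar\varphi\Psi_R)]=\sum_{J,g}a_{J,g}\,\mathbf E[Gg\bar\varphi\Psi_{R_J}]\pm2^{L+2}\delta^\kappa Z_R.$$

*In both parts $J$ ranges as in Lemma 5.3, $g$ ranges over $K$-CNFs on $U_J$, and $\sum_g|a_{J,g}|\le w^J$. The coefficients depend only on $R$ and on $t$ or $i$.*

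*Proof.* Put $M=(2\Lambda^{d+4})^b$ and $\kappa=1/\log M\le1$. Let $\xi$ be a $J$-piece and write $V=V_J$. Take $G=1$ in part (i). Since $G$ and $\Psi_{R_J}$ do not depend on $V$, replacing $\xi$ by $\mathbf E_V\xi$ in $\mathbf E[G\bar\varphi\xi\Psi_{R_J}]$ causes the error
$$\mathbf E\big[G\,(\varphi-\mathbf E_V\varphi)\,\xi\,\Psi_{R_J}\big].$$
Its absolute value is at most $2w^JZ_{R_J}$.

For a second bound, resample the variables of $V$ one at a time. Each flip changes $W$ by a factor of at most $\Lambda^d$, so
$$\mathbf E\big[W|\varphi-\mathbf E_V\varphi|\big]\le2\Lambda^{d|V|}\delta Z.$$
Also $|\xi|\le2^{|V|}w^J$. Using (4) once for $\Psi_{R_J}$ and once for $Z$, the error is at most $2w^JZ_{R_J}M^{L+|J|}\delta$.

Since $\min\{1,z\}\le z^\kappa$, the error is at most $2^{L+1+|J|}\delta^\kappa w^JZ_{R_J}$. By Lemma 5.4, the sum over $J$ is at most $2^{L+1}\delta^\kappa Z_R$. Part (i) now follows from Lemma 5.3 by writing each $\mathbf E_{V_J}\psi_J$ as a combination of $K$-CNFs.

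For (ii), since $G$ does not depend on $x_i$,
$$\mathbf E[G\,\partial_i(\bar\varphi\Psi_R)]=\mathbf E[G\bar\varphi\,\partial_i\Psi_R]+\mathbf E[G(\partial_i\varphi)\Psi_R].$$
By (4), the last term has absolute value at most $Z_R\min\{1,M^L\delta\}\le2^L\delta^\kappa Z_R$. Neither $\Psi_{R\setminus T}$ nor any $\Psi_{R_J}$ depends on $x_i$, so $\partial_i\Psi_R=\sum_J(\partial_i\psi_J)\Psi_{R_J}$. Apply the replacement above to the $J$-pieces $\partial_i\psi_J$. ∎

### 6.2 Histories

We remove the dependence between $g$ and $\bar\varphi\Psi_{R_J}$ by refreshing the variables in cyclic order. Let $y_1,y_2,\dots$ be independent uniform signs. Let $i(s)\in[n]$ be congruent to $s$ modulo $n$. For $s\ge0$, let $X^s$ be the assignment giving variable $i(p)$ the value $y_p$ for each $s<p\le s+n$.

If $H$ depends only on $y_1,\dots,y_{s+n}$, then for every function $F$ on the cube,
$$\mathbf E[H\,F(X^s)]=\mathbf E[H]\,\mathbf E[F]+\sum_{p=s+1}^{s+n}\mathbf E\big[H\,y_p\,(\partial_{i(p)}F)(X^p)\big].\tag{7}$$
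Indeed, $F(X^{p-1})-F(X^p)=(y_p-y_{p+n})(\partial_{i(p)}F)(X^p)$. After multiplying by $H$, the term containing $y_{p+n}$ has mean zero. Now sum over $p$, and note that $X^{s+n}$ is independent of $H$.

Fix $R$ with $|\mathcal C\setminus R|\le bL$, fix $t\in R$, and put $\bar\varphi=\varphi-\langle\varphi\rangle_{R-t}$. Histories index the terms that arise from alternating (7) with Lemma 6.2.

**Definition 6.3.** A *history* $h$ of length $\ell\ge0$ is a sequence $(s_j,J_j,g_j)_{j=0}^\ell$ built as follows. Put $R_{-1}=R$ and $s_0=0$. The pair $(J_0,g_0)$ indexes a term of Lemma 6.2(i). A position $p$ is *read* at step $j$ if $s_j<p\le s_j+n$ and $i(p)\in U_{J_j}$.

For $j\ge1$, the position $s_j>s_{j-1}$ must have been read at an earlier step. The pair $(J_j,g_j)$ indexes a term of Lemma 6.2(ii) for the set $R_{j-1}$ and the variable $i(s_j)$. At every step, $a_j$ is the coefficient of the chosen term and $R_j=(R_{j-1})_{J_j}$.

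The terms and coefficients of Lemma 6.2 are defined for every set; only its error bound needs the size restriction. Since $R_j$ avoids $N(J_0\cup\dots\cup J_j)$, we have
$$(U_{J_0}\cup\dots\cup U_{J_j})\cap V_{R_j}=\emptyset.\tag{8}$$
In particular $i(s_{j+1})\notin V_{R_j}$, as the definition requires. There are finitely many histories, because the sets $R_j$ strictly decrease.

Put $|h|=\sum_j|J_j|$, $a_h=\prod_ja_j$, $R_h=R_\ell$, and
$$H_h=y_{s_1}\cdots y_{s_\ell}\prod_{j=0}^\ell g_j(X^{s_j}),\qquad v_h=a_h\,\mathbf E\big[H_h\cdot(\bar\varphi\Psi_{R_h})(X^{s_\ell})\big].$$

**Claim 6.4.** *If $|h|\le L$, then with $h'$ ranging over the one-step extensions of $h$,*
$$v_h=a_h\,\mathbf E[H_h]\,Z_{R_h}\langle\bar\varphi\rangle_{R_h}+\sum_{h'}v_{h'}\pm n2^{L+2}\delta^\kappa|a_h|Z_{R_h}.$$

*Proof.* Apply (7) with $s=s_\ell$. The function $H_h$ involves only positions that have been read. If $p$ has not been read, then $y_p$ occurs only once in its term, which therefore vanishes.

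Otherwise put $G(x)=\mathbf E[H_hy_p\mid X^p=x]$. By (8), $G$ does not depend on $V_{R_h}$. It does not depend on variable $i(p)$ either, since position $p+n$ has not been read. By (6), $|\mathcal C\setminus R_h|\le2bL$. So Lemma 6.2(ii) applies to each of these at most $n$ terms. ∎

### 6.3 Summing over Histories

Each step reads many positions, so a direct count of the choices for $s_j$ gives only the first bound below. The switching lemma gives the other two.

**Lemma 6.5.** *The following hold:*

1. $\sum_{|h|\le L}|a_h|Z_{R_h}\le2^{bL}Z_R$;
2. $\sum_h4^{|h|}\,|a_h|\,|\mathbf EH_h|\,Z_{R_h}\le128\,w_tZ_R$;
3. $\sum_h4^{|h|}|v_h|\le512\,n\,w_tZ_R$.

*Proof.* Write
$$4^{|h|}|a_h|Z_{R_h}=Z_R\prod_{j=0}^\ell\lambda_j,\qquad\lambda_j=4^{|J_j|}|a_j|\frac{Z_{R_j}}{Z_{R_{j-1}}}.$$
Fix the earlier steps and $s_j$, and sum over $(J_j,g_j)$. By Lemma 5.4 and (2),
$$\sum\lambda_0\le64w_t\le1,\qquad\sum\lambda_j\le\frac1{16K}\quad(j\ge1).\tag{9}$$

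*Part 1.* Say that $s_j$ is the $e_j$th position after $s_{j-1}$ among those read before step $j$. Then $\sum_je_j$ is at most the total number of positions read, which is at most $bL$. There are $2^{bL}$ sequences of positive integers with sum at most $bL$. Once this sequence is fixed, each $s_j$ is determined by the earlier steps. So by (9), each sequence contributes at most $Z_R$.

*Part 2.* Fix $\ell$. The sum is nested: we choose $(J_0,g_0)$, then $s_1$, then $(J_1,g_1)$, and so on. Working from the inside out, bound each weighted sum over $(J_j,g_j)$ by the bound in (9) times the maximum over $(J_j,g_j)$.

The maximizing choices make $g_j$ a function of $s_1,\dots,s_j$. Moreover $g_j(X^{s_j})$ is a $K$-CNF on positions greater than $s_j$. Assign the zero formula to sequences that do not occur. Lemma 4.1 then bounds the contribution of length $\ell$ by
$$64w_tZ_R\,(16K)^{-\ell}(8K)^\ell=64w_tZ_R\,2^{-\ell}.\tag{10}$$
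Now sum over $\ell$.

*Part 3.* Fix $\ell$ and the value $s^*$ of $s_\ell$. The function $G_h(x)=\mathbf E[H_h\mid X^{s^*}=x]$ depends only on $U_{J_0}\cup\dots\cup U_{J_\ell}$. Summing over assignments $\sigma$ to that set,
$$|v_h|\le2|a_h|\sum_\sigma|G_h(\sigma)|\,Z_{R_h}(\sigma).$$
Let $\sigma_j$ be the restriction of $\sigma$ to $U_{J_0}\cup\dots\cup U_{J_j}$, with $\sigma_{-1}$ empty. Regard the extension of $\sigma_{j-1}$ to $\sigma_j$ as part of the choice at step $j$, and replace $\lambda_j$ by
$$4^{|J_j|}|a_j|\,\frac{Z_{R_j}(\sigma_j)}{Z_{R_{j-1}}(\sigma_{j-1})}.$$
Summing $Z_{R_j}(\sigma_j)$ over the extensions gives $Z_{R_j}(\sigma_{j-1})$. By (8), Lemma 5.4 applies to $R_{j-1}$ and $\sigma_{j-1}$. So (9) holds for the new weights.

We have $G_h(\sigma)=\mathbf E[y_{s_1}\cdots y_{s_\ell}\prod_jg_j']$, where $g'_j$ is $g_j(X^{s_j})$ with each position $p>s^*$ fixed to the value of variable $i(p)$ in $\sigma_j$. For fixed $s^*$, the formula $g'_j$ is determined by the choices up to step $j$. It is a $K$-CNF on positions greater than $s_j$.

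The argument of part 2 therefore bounds the contribution of $(\ell,s^*)$ by twice (10). Finally, $0\le s^*\le n\ell$ and $\sum_\ell(n\ell+1)2^{-\ell}\le4n$. ∎

*Proof of Theorem 6.1.* For integers $p\ge0$ let
$$\Delta_p=\max\Big\{\frac{|\langle\varphi\rangle_R-\langle\varphi\rangle_{R-t}|}{w_t}:\ t\in R,\ |\mathcal C\setminus R|\le bp\Big\}.$$
Since $w_t\ge2^{-k}$, we always have $\Delta_p\le2^{k+1}$.

Let $p\le L$, and take $R$ and $t$ as in this maximum. Since $\mathbf E[\bar\varphi\Psi_{R-t}]=0$, Lemma 6.2(i) expresses $Z_R\langle\bar\varphi\rangle_R$ as the sum of $v_h$ over histories of length $0$, up to its error term. Apply Claim 6.4 repeatedly, until every remaining $v_h$ has $|h|>L$.

Part 1 of Lemma 6.5 bounds the accumulated errors, and part 3 bounds the remaining terms. For the main terms with $|h|=j$, pass from $R-t$ to $R_h$ by removing one test at a time. By (6),
$$|\langle\bar\varphi\rangle_{R_h}|\le2\omega j\,\Delta_{p+j}.$$
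Using part 2 and dividing by $w_tZ_R$, we obtain
$$\Delta_p\le\frac14\sum_{j=1}^Lj\,4^{-j}\Delta_{p+j}+\zeta,\qquad\zeta=512\,n\,4^{-L}+n\,2^{(b+1)L+k+3}\delta^\kappa.$$

We claim that $\Delta_p\le2^{k+1+p-L}+2\zeta$. This is immediate for $p\ge L$. For smaller $p$ it follows by downward induction, because $\sum_{j\geq1}j2^{-j}=2$. Hence
$$\Delta_0=O\big(n2^{-L}+n2^{(b+1)L}\delta^\kappa\big).$$
For $0<\delta<1$, take $\gamma=\kappa/(b+2)$ and $L=\lceil\gamma\log(1/\delta)\rceil$. The cases $\delta=0$ and $\delta\ge1$ are trivial. ∎

## 7 Applications

### 7.1 Approximate Sampling and Counting

The expansion is needed only for the analysis. The algorithm itself is simple.

> **Algorithm 1: Annealed Gibbs Sampler**
>
> **Input:** a network, an observation and an integer $\tau$.
>
> 1. Order the tests as $c_1,\dots,c_m$, with all quiet tests before all alarms. Let $\mu_j\propto f_{c_1}\cdots f_{c_j}$.
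> 2. Choose $x$ uniformly at random.
> 3. For $j=1,\dots,m$, repeat $\tau$ times: choose a uniform variable and resample it from $\mu_j$, conditioned on the other variables.
> 4. Output $x$.

**Theorem 7.1.** *Under $(\star)$, inference from observations of load at most $r$ is tractable. In particular, for some $\tau$ polynomial in $n/\epsilon$, the output of Algorithm 1 is within total variation distance $\epsilon$ of $\mu$.*

*Proof.* Fix $j$ and consider the network $\mathcal C=\{c_1,\dots,c_j\}$, which also satisfies $(\star)$. Either $c_j$ is an alarm or this network has no alarms. In both cases (3) shows that $\Psi_{\mathcal C-c_j}=f_{c_1}\cdots f_{c_{j-1}}$. So Theorem 6.1 compares $\mu_j$ with $\mu_{j-1}$.

Let $P$ be the transition matrix at stage $j$. It is an average of orthogonal projections in $L^2(\mu_j)$, so its spectrum lies in $[0,1]$. For $|\varphi_0|\le1$ put $\varphi=P^\tau\varphi_0$. Then
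$$\mathbb E_{\mu_j}[\varphi\,(I-P)\varphi]\le\max_{0\le z\le1}z^{2\tau}(1-z)\le1/\tau.$$
The conditional odds of each variable lie in $[\Lambda^{-d},\Lambda^d]$. So the left side is at least $\frac{\Lambda^{-d}}n\sum_i\mathbb E_{\mu_j}(\partial_i\varphi)^2$. By Cauchy–Schwarz, $\delta^2\le n^2\Lambda^d/\tau$. Since $\mu_j$ is stationary for $P$, Theorem 6.1 gives
$$\|\mu_{j-1}P^\tau-\mu_j\|_{TV}\le Cn\,(n^2\Lambda^d/\tau)^{\gamma/2}.$$
The errors of the $m\le nd$ stages add, so a polynomial $\tau$ suffices.

Samples give the marginals. They also give $Z=\prod_j\mathbb E_{\mu_{j-1}}f_{c_j}$, because each $f_{c_j}$ takes values in $[1/\Lambda,\Lambda]$, and so each factor can be estimated to relative error $O(\epsilon/m)$ in polynomial time. ∎

### 7.2 Locating the Thresholds

Implicit constants here depend only on $\eta$.

*Proof of Theorem 1.3.* If $1\le d\le d^*/k^8$, then $\Lambda^r\le2^k$, so $r=O(k)$. The left side of $(\star)$ is then
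$$O(k^4d^2+k^7d\Lambda^r)=O(2^k/k),$$
and Theorem 7.1 applies.

For hardness, use Theorem 3.1(1) when $d^*=2^{k/2}$. Otherwise $r\ge1$, and we use Theorem 3.1(2) with $r'=\min\{r,\lceil k/\log\Lambda\rceil\}$. The degree it requires is $Cr'\max\{1,d^*\}\le k^2\max\{1,d^*\}$. ∎

*Proof of Corollary 1.4.* Every observation has load at most $d$. With $r=d\le(k-9\log k)/\log\Lambda$, the left side of $(\star)$ is $O(k^8\Lambda^d)=O(2^k/k)$. The lower bound is Theorem 3.1(3). ∎

*Proof of Corollary 1.5.* A regular observation has load at most $15k/8+1$. At this load $d^*\ge2^{\alpha k}/\Lambda$, so Theorem 1.3 gives tractability.

The instances of Theorem 3.1(1) are regular. In Theorem 3.1(2), take $r=2\lfloor15k/16\rfloor$, and rewrite half the alarms of each switch as ORs of negated literals reported false. The posterior is unchanged and the observation is regular. It stays regular in the reduction to marginals.

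The degree required is
$$O\big(k\max\{1,\,2^{(1-\frac{15}8\log\Lambda)k}\}\big).$$
The exponent is at most zero exactly when $\eta\le\eta^*$. Together, the two constructions give both hardness statements. ∎

## 8 Conclusion

For worst-case observations, inference in noisy cause networks has two obstructions. One is the familiar barrier at degree $2^{k/2}$. The other comes from alarms that reinforce one another, and appears at degree $2^k\Lambda^{-r}$. Up to factors polynomial in $k$, there is no third.

We have not optimized those factors. Our algorithm is randomized, and the exponent of its running time depends on $k$, $d$ and $\eta$. It would be interesting to remove this dependence, and to find the corresponding threshold when the hidden bits are biased.
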